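# A Shortlist Characterization of Nonstationary Bandit Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Min and Russo bound the per-period regret of a nonstationary bandit using only the number of arms and the entropy rate of the optimal action process. We fix the law of that process, leave the rest of the environment arbitrary, and ask how large the optimal regret can be. For every lazy, irreducible Markov law, the answer is, up to logarithmic factors, a rate–distortion quantity that prices *shortlists* for the best arm. When the best arm performs a random walk on a $d$-dimensional torus, the polynomial dependence on the number of arms disappears exactly when $d\le 2$. Thompson sampling can pay that dependence in every dimension.

## 1. Introduction

In a changing environment, the identity of the best arm is a stochastic process $A^*=(A_t^*)_{t\ge1}$. Min and Russo (2023) show that one statistic of this process controls regret. With $k$ arms and rewards in $[0,1]$, Thompson sampling (TS) has per-period regret at most $\sqrt{k\bar H/2}$, where $\bar H$ is the entropy rate of $A^*$. Their lower bound nearly matches this when each new best arm is drawn uniformly.

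Their upper bound depends on the environment only through the law of $A^*$. What is the best bound with that property? Equivalently, *given the law of the optimal action process, how large can the optimal regret be?*

**Our contributions.** We introduce the *shortlist complexity* $\Psi$ of a process. An observer of $A^*$ sends a list of arms for each period. The observer pays $1$ when the list misses the best arm, $\eta$ for each listed arm beyond the first, and $1/\eta$ for each nat sent. Then $\Psi$ is the minimal per-period cost at the least favorable price $\eta$. It never exceeds $\sqrt{k\bar H}$ and can be polynomially smaller.

For every lazy irreducible Markov chain, Theorems 1 and 2 show that the worst-case optimal regret equals $\Psi$ up to logarithmic factors. They require no reversibility, symmetry or mixing rate. Proposition 3 shows that TS does not attain this limit, and Proposition 4 shows that the characterization does not extend to all stationary laws.

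### 1.1. An illustrative model

Place the arms on the vertices of a graph. In each period, with probability $1/\tau$, the best arm moves to a random neighbor. On regular graphs of bounded degree, the entropy rate is always of order $\log(\tau)/\tau$. The regrets differ, as the table shows. Entries omit logarithmic factors and are capped at one.

| Graph | Entropy bound, and worst case of TS | Worst case of the optimal policy |
|---|---|---|
| Cycle or two-dimensional torus | $\sqrt{k/\tau}$ | $\sqrt{1/\tau}$ |
| Torus of dimension $d\ge3$ | $\sqrt{k/\tau}$ | $\sqrt{k^{1-2/d}/\tau}$ |
| Expander | $\sqrt{k/\tau}$ | $\sqrt{k/\tau}$ |

Here is a heuristic for the threshold, which coincides with Pólya's threshold for recurrence. The environment can make all arms equal for $m^2\tau$ periods, leaving about $m^d$ candidates for the best arm. Searching them over a comparable stretch costs $\sqrt{m^{d-2}/\tau}$ per period. This grows with $m$ only if $d>2$.

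The difficulty is to show that no environment does much more harm. Gaps may vanish and reappear on every time scale, and nearly optimal arms may lead a local search away from the best one.

### 1.2. Comments on prior knowledge

Our policy knows only the transition matrix of $A^*$. Our lower bound applies even to policies that know the entire law of the environment. The mean rewards need not be Markov and may depend on the future of $A^*$.

### 1.3. Literature review

The closest work is Min and Russo (2023), which builds on Russo and Van Roy (2016, 2022). Its rate–distortion bound compresses $A^*$ into one action per period and multiplies the rate by an information ratio of order $k$. Shortlists allow the number of relevant arms to vary with the time scale.

*Switching bandits* have per-period regret $\tilde O(\sqrt{k/\tau})$ (Auer et al., 2002), even when the switching rate is unknown (Suk and Kpotufe, 2022; Zhang, 2026). Priors on expert sequences are well understood under full information (Herbster and Warmuth, 1998; Koolen and de Rooij, 2013). Their standard bandit versions multiply the description length by $k$. Zheng et al. (2019) point out this obstacle and obtain improvements for sparse losses. We know of no earlier bound that removes the polynomial dependence on $k$ for the cycle with otherwise arbitrary rewards.

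Several ingredients have precedents.

- Qian and Wei (2026) and Zhang (2026) pay for exploration with realized gains against an oblivious adversary. Zhang also tests arms against a reference learner on dyadic intervals.
- Hanneke et al. (2026) use lists to characterize PAC learning with bandit feedback.
- Our lower bound uses hidden periods of high reward, as in Wei et al. (2016), and arm-dependent gaps, as in Lattimore (2015).
- Our upper bound draws on boosting (Schapire, 1990), the ballot argument, and multiscale arguments for long-range percolation (Newman and Schulman, 1986).

## 2. Problem Setup

There are $k\ge2$ arms. A latent process, unaffected by the decision-maker, determines mean rewards $\mu_t\in[0,1]^k$ and an optimal arm $A_t^*\in\arg\max_a\mu_{t,a}$. Given this process, the reward vectors $R_t\in[0,1]^k$ are independent across periods and have means $\mu_t$. A policy $\pi$ chooses $A_t$ from its past observations and private randomness, and observes $R_{t,A_t}$. Write

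$$
\bar\Delta_T(\pi)=\frac1T\,\mathbb E\sum_{t=1}^T(\mu_{t,A_t^*}-\mu_{t,A_t}),\qquad \bar\Delta_\infty(\pi)=\limsup_{T\to\infty}\bar\Delta_T(\pi).
$$

**Assumption 1.** The process $A^*$ is a stationary irreducible Markov chain with transition matrix $P$ and stationary law $\nu$. It is *lazy*: $P_{aa}\ge1/2$ for all $a$.

This assumption holds throughout, except in Proposition 4. Let $\mathcal E(P)$ be the set of all environments in which $A^*$ has this law. We study

$$
\mathcal R(P)=\sup_{\mathcal E(P)}\ \inf_\pi\ \bar\Delta_\infty(\pi).
$$

Logarithms are natural. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3. Information Theoretic Preliminaries

For a nonempty list $u\subseteq[k]$, an arm $a$ and a price $\eta\in(0,1]$, put

$$
c_\eta(u,a)=\mathbb I\{a\notin u\}+\eta(|u|-1).
$$

**Definition 1.** Let

$$
\psi_T(\eta)=\min_{U_{1:T}}\left\{\mathbb E\sum_{t=1}^Tc_\eta(U_t,A_t^*)+\frac{I(A^*_{1:T};U_{1:T})}{\eta}\right\},
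$$

where the minimum is over random list sequences jointly distributed with $A^*$. The *shortlist complexity* is

$$
\Psi=\sup_{0<\eta\le1}\bar\psi(\eta),\qquad\text{where}\quad \bar\psi(\eta)=\lim_{T\to\infty}\frac{\psi_T(\eta)}T .
$$

Concatenating codes shows that $\psi_T$ is subadditive for any stationary process. So the limit exists and equals $\inf_T\psi_T(\eta)/T$.

Listing every arm costs at most $\eta k$ per period, sending $A^*$ costs $\bar H/\eta$, and a fixed singleton costs at most one. Hence

$$
\Psi\le\min\{1,\sqrt{k\bar H}\}. \tag{1}
$$

The entropy bound is therefore what results from using only the longest and the shortest lists.

**Lemma 1.** For all $T$ and $\eta$, $\psi_T(\eta)\le T\Psi+\sqrt{kT\log k}$.

The code in Definition 1 may look into the future. The next lemma extracts from it forecasts that depend on a single state of the chain. For a list sequence $u$, write

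$$
f_{s,t}(u)=\eta\sum_{r=s+1}^tc_\eta(u_r,A_r^*).
$$

**Lemma 2.** Fix $T$ and $\eta$. There are distributions $Q_{s,a}$ on list sequences, for $s\in[T]$ and $a\in[k]$, with the following property. Put

$$
\delta(s,t)=\sum_uQ_{s,A_s^*}(u)\min\{1,f_{s,t}(u)\}.
$$

Let $\mathcal I$ be a random family of disjoint intervals $(s,t]$, with $1\le s<t\le T$, such that each event $\{(s,t]\in\mathcal I\}$ is determined by $A^*_{s:T}$. Then

$$
\mathbb E\sum_{(s,t]\in\mathcal I}\delta(s,t)\le2\eta\,\psi_T(\eta).
$$

Let $X$ be a copy of the chain started at $X_0=a$, and define

$$
\chi_a(\eta,h)=\min_{u_{1:h}}\ \mathbb E_a\min\Big\{1,\ \eta\sum_{t=1}^hc_\eta(u_t,X_t)\Big\}.
$$

Apply Lemma 2 to consecutive intervals of length $h$ and let $T\to\infty$. This gives

$$
\sum_a\nu_a\,\chi_a(\eta,h)\le2\eta h\Psi. \tag{2}
$$

Call an interval of $\ell$ periods *steady* if $A^*$ differs from its value in the first period in at most $\sqrt\ell$ of them. The next lemma is the only use of laziness in the main theorems. It also implies that $\Psi>0$.

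**Lemma 3.** If $\ell$ is a power of two, an interval of length $\ell$ is unsteady with probability at most $C\Psi\sqrt\ell\,\log(2\ell)$.

## 4. Worst-Case Regret for a Given Optimal Action Process

### 4.1. Preview: random walks

**Corollary 1.** Fix $d$, and let $n\ge3$ and $\tau\ge2$. For the walk of Section 1.1 on the torus $\mathbb Z_n^d$,

$$
\mathcal R(P)=\tilde\Theta\left(\min\Big\{1,\sqrt{n^{(d-2)_+}/\tau}\Big\}\right),
$$

where $\tilde\Theta$ hides powers of $\log(n\tau)$ and constants depending on $d$.

This follows from Proposition 2 and Theorem 2 below.

### 4.2. Bounds on the shortlist complexity

**Proposition 1.** For any $h\ge1$, let $p=\max_{a,b}P^h_{ab}$. Then

$$
\Psi\ge\frac{1-p}{8}\min\Big\{1,\frac1{\sqrt{ph}}\Big\}.
$$

On a regular expander, $p\le2/k$ for some $h$ of order $\tau\log k$. There (1) is tight up to logarithmic factors.

**Proposition 2.** In the setting of Corollary 1, let $v=\min\{1,\sqrt{n^{(d-2)_+}/\tau}\}$. Then $c_d\,v\le\Psi\le C_d\,v\log(n\tau)$.

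### 4.3. Lower bound

**Theorem 1.** There is an environment in $\mathcal E(P)$, with Bernoulli rewards and a unique best arm in every period, in which every policy satisfies

$$
\bar\Delta_T(\pi)\ge\frac{c\,\Psi}{\log(2k/\Psi)}\qquad\text{for all }T.
$$

The construction gives larger gaps to arms that are less likely to be optimal. It is tuned so that exploration does not repay its cost.

### 4.4. Main result

**Theorem 2.** For every $T\in\{4,16,64,\dots\}$ there is a policy, depending only on $P$ and $T$, such that in every environment in $\mathcal E(P)$,

$$
\bar\Delta_T(\pi)\le C\log^{13}(kT)\left(\Psi+\sqrt{k/T}\right).
$$

Consequently,

$$
\frac{c\,\Psi}{\log(2k/\Psi)}\ \le\ \mathcal R(P)\ \le\ C\,\Psi\log^{13}(2k/\Psi).
$$

The second display follows from Theorem 1 and from restarting the policy every $T\asymp k/\Psi^2$ periods.

*Proof sketch.* The policy is a chain of layers, each of which removes a small fraction of the previous layer's regret. A layer tests arms against its predecessor. When a group of tests has earned enough, it finances a random search of a wider shortlist, forecast from the point where the group *began*. Misleading arms may supply the earnings, but they do not move that point. A ballot argument shows that losses at different scales add rather than multiply. The full proof is in Appendix A.5.

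## 5. Extension 1: Thompson Sampling

TS plays each arm with its posterior probability of being $A_t^*$. On every regular graph, the entropy bound describes its worst case up to logarithmic factors.

**Proposition 3.** Let $k\ge100$ and $\tau\ge2$. Suppose $P$ is doubly stochastic and $P_{aa}=1-1/\tau$ for all $a$. In some environment in $\mathcal E(P)$, TS with the correct prior has

$$
\bar\Delta_\infty(\pi^{\rm TS})\ge c\min\{1,\sqrt{k/\tau}\}.
$$

Thus on a cycle with $k=\tau$, TS can have constant regret per period while another policy has regret $\tilde O(k^{-1/2})$. The construction has ties among the best arms, which the model permits.

## 6. Extension 2: Laws with Long Memory

**Proposition 4.** For arbitrarily large $k$, there is an environment with a stationary, non-Markov optimal action process such that $\Psi\le C\log(k)/\sqrt k$ and every policy has $\bar\Delta_\infty(\pi)\ge1/4$.

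In this example a shortlist is cheap to describe but cannot be recognized from a few observations.

## 7. Conclusion and Open Questions

For lazy irreducible Markov laws, the worst-case cost of tracking the best arm is set by a tradeoff between the length of a shortlist and the rate needed to describe it.

We have not optimized the logarithmic factors, and we make no claim about computing the forecasts of Lemma 2 efficiently. We do not know whether laziness can be removed, or what replaces $\Psi$ for general stationary laws.

## Appendix A. Proofs

### A.1. Proofs of Lemmas 1 and 2

**Lemma 1.** Cut an optimal code for horizon $nT$ into $n$ blocks $J$ of length $T$. By the Markov property, $H(A^*_J\mid A^*_{<J})\ge H(A^*_J)-\log k$. Hence

$$
I(A_J^*;U\mid A^*_{<J})\ge I(A^*_J;U_J)-\log k .
$$

The chain rule gives $\psi_{nT}(\eta)\ge n(\psi_T(\eta)-\eta^{-1}\log k)$, so $\psi_T(\eta)\le T\Psi+\eta^{-1}\log k$. Also $\psi_T(\eta)\le\eta kT$. Take the smaller bound. ∎

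**Lemma 2.** Let $Q$ be the marginal law of an optimal $U$, and put

$$
G_t=-\log\sum_uQ(u)e^{-f_{0,t}(u)}.
$$

Then $G_0=0$ and $G_t$ is nondecreasing. The Gibbs variational inequality, applied to the conditional law of $U$ given $A^*_{1:T}$, yields $\mathbb EG_T\le\eta\psi_T(\eta)$.

The probability distribution $Q_s(u)=Q(u)e^{G_s-f_{0,s}(u)}$ is a function of $A^*_{1:s}$. Define $Q_{s,a}=\mathbb E[Q_s\mid A_s^*=a]$. Since $-\log x\ge1-x$ and $1-e^{-f}\ge\frac12\min\{1,f\}$,

$$
G_t-G_s=-\log\sum_uQ_s(u)e^{-f_{s,t}(u)}\ge\frac12\sum_uQ_s(u)\min\{1,f_{s,t}(u)\}.
$$

By the Markov property, $\mathbb E[Q_s\mid A^*_{s:T}]=Q_{s,A_s^*}$. Thus $\mathbb E[G_t-G_s\mid A^*_{s:T}]\ge\delta(s,t)/2$. Multiply by $\mathbb I\{(s,t]\in\mathcal I\}$, take expectations and sum over $s<t$. The increments of $G$ over disjoint intervals sum to at most $G_T$. ∎

### A.2. Proof of Lemma 3

Start the chain at $a$. Let $W=\{1\le t\le\ell:X_t\ne a\}$ and $z_a(\ell)=\mathbb E_a\min\{1,|W|/\sqrt\ell\}$. The probability in question is at most $\sum_a\nu_az_a(\ell)$.

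Let $t_a$ be the first $t$ with $P^t_{aa}<1/2$, and let $\ell_a$ be the least power of two with $\ell_a\ge t_a$. Both may be infinite. Laziness gives $t_a\ge2$, so $2\ell_a\le8(t_a-1)$. Since $P_{aa}^{s+t}\ge P^s_{aa}P^t_{aa}$, we have $P^t_{aa}\ge2^{-8}$ for $t\le2\ell_a$.

We claim that

$$
z_a(\ell)\le2^{11}\chi_a(\ell^{-1/2},2\ell)\qquad\text{for }\ell\le\ell_a. \tag{3}
$$

Fix $u_{1:2\ell}$ and put $\eta=\ell^{-1/2}$ and $f=\eta\sum_tc_\eta(u_t,X_t)$. Call $t$ *exceptional* if $u_t\ne\{a\}$.

Suppose at least $\ell/4$ times are exceptional. We have $f\ge\ell^{-1}\#\{t\text{ exceptional}:X_t=a\}$. The right side is at most $2$ and has mean at least $2^{-10}$. Hence $\mathbb E_a\min\{1,f\}\ge2^{-11}$.

Otherwise, for $0\le s<\ell$, let $\phi_s(W)$ be the fraction of $s+W$ that is not exceptional. A nonexceptional time spent away from $a$ is a miss. The Markov property at time $s$ therefore gives

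$$
\mathbb E_a\min\{1,f\}\ge P^s_{aa}\,\mathbb E_a\big[\phi_s(W)\min\{1,|W|/\sqrt\ell\}\big].
$$

For each nonempty $W$, the average of $\phi_s(W)$ over $s$ is at least $3/4$. Averaging proves (3).

Now let $\ell>\ell_a$. The function $1-P_{aa}^t$ is subadditive and exceeds $1/2$ at $t_a$. Pairing $t$ with $t_a-t$ gives $\sum_{t\le t_a}(1-P^t_{aa})\ge t_a/4$. Hence $z_a(\ell_a)\ge1/8$, and $z_a(\ell)/\sqrt\ell\le8z_a(\ell_a)/\sqrt{\ell_a}$.

In both cases, summing over powers of two $\ell'$,

$$
\frac{z_a(\ell)}{\sqrt\ell}\le2^{14}\sum_{\ell'\le\ell}\frac{\chi_a(\ell'^{-1/2},2\ell')}{\sqrt{\ell'}} .
$$

By (2), each summand has $\nu$-average at most $4\Psi$. ∎

### A.3. Proofs of Propositions 1 and 2

**Proposition 1.** Put $\beta=\min\{1,(ph)^{-1/2}\}$ and $\eta=p\beta$. The largest entry of $P^t$ is nonincreasing in $t$. So for $t>h$ and any list $u$,

$$
\mathbb E_a\min\{\beta,c_\eta(u,X_t)\}\ge\beta\max\big\{1-p|u|,\ \min\{1,p(|u|-1)\}\big\}\ge\beta(1-p)/2 .
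$$

Since $\eta\beta h\le1$, summing over $h<t\le2h$ gives $\chi_a(\eta,2h)\ge\eta h\beta(1-p)/2$. Apply (2). ∎

**Proposition 2.** Suppose a chain moves with probability $1/\tau\le1/2$ in each period. In $\lceil\tau\rceil$ periods it makes no move with probability at least $1/8$, and exactly one move with probability at least $1/4$. Hence

$$
\max_{a,b}P^h_{ab}\le7/8\qquad\text{for }h\ge\lceil\tau\rceil. \tag{4}
$$

Proposition 1 gives $\Psi\ge c/\sqrt\tau$.

The eigenvalues on the torus are indexed by $j\in(-n/2,n/2]^d\cap\mathbb Z^d$ and lie in $[0,\exp(-8|j|^2/(d\tau n^2))]$. For $h=\lceil n^2\tau\rceil$, Fourier inversion gives $p\le C_dn^{-d}$. Proposition 1 and (4) then give the lower bound for $d\ge3$.

For the upper bound, fix an integer $1\le m\le n/2$. List the points at sup-distance less than $m$ from the last announced position. Announce a new position whenever the walk reaches distance $m$. These lists never miss.

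Squared Euclidean displacement minus $t/\tau$ is a martingale, so the mean time $D$ between announcements is at least $m^2\tau$. An announcement, together with its waiting time, has entropy at most $\log(ekD)$. Therefore

$$
\bar\psi(\eta)\le\eta\big((2m-1)^d-1\big)+\frac{C_d\log(n\tau)}{\eta m^2\tau}.
$$

Let $x=(\eta^2\tau)^{-1/(d+2)}$, so that $\eta x^d=1/(\eta x^2\tau)=\sqrt{x^{d-2}/\tau}$. Take $m=1$ if $x\le1$, take $m=\lfloor x\rfloor$ if $1<x\le n/2$, and list all arms otherwise. Each case costs at most $C_d\log(n\tau)\sqrt{n^{(d-2)_+}/\tau}$. Finally, $\Psi\le1$. ∎

### A.4. Proof of Theorem 1

Choose $\eta$ with $\bar\psi(\eta)\ge\Psi/2$. Then $\eta\ge\Psi/(2k)$.

Define signals $Y_t\in[k]\cup\{\emptyset\}$ recursively. Let $p_t(a)=\mathbb P(A_t^*=a\mid Y_{1:t-1})$, let $b_t$ be a mode of $p_t$, and put

$$
g_t(b_t)=0,\qquad g_t(a)=\min\{1,\eta/p_t(a)\}\quad\text{for }a\ne b_t .
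$$

Using a fresh coin, set $Y_t=A_t^*$ with probability $\eta g_t(A_t^*)$, and $Y_t=\emptyset$ otherwise. With $\epsilon=10^{-3}$, let the rewards be Bernoulli with means

$$
\mu_{t,a}=\begin{cases}\tfrac12+\epsilon g_t(a)&\text{if }a=A_t^*,\\ \tfrac12-7\epsilon g_t(a)&\text{otherwise.}\end{cases}
$$

The unique best arm is $A_t^*$, and the latent process does not depend on the policy. Put $\phi=T^{-1}\mathbb E\sum_{t\le T}g_t(A_t^*)$, so that the optimal average reward is $\frac12+\epsilon\phi$.

**Step 1: $\phi$ is large.** Consider the lists $U_t=\{b_t\}\cup\{a:p_t(a)>\eta\}$. Their conditional expected cost is $\sum_{a\ne b_t}\min\{p_t(a),\eta\}$, so their average cost is $\phi$.

These lists are functions of the signals, which are nonempty with average probability $\eta\phi$. By concavity, $H(Y_{1:T})\le T\eta\phi\log(ek/(\eta\phi))$. Thus

$$
\frac\Psi2\le\frac{\psi_T(\eta)}T\le\phi\log\frac{e^2k}{\eta\phi}\le\phi\log\frac{2e^2k^2}{\Psi\phi}.
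$$

This implies $\phi\ge c\Psi/\log(2k/\Psi)$.

**Step 2: no policy has expected average reward above $1/2$.** We allow the policy to observe the signals. Let $\mathcal H_t$ be its information after period $t$, including all its random seeds.

An *episode* begins after a time $s$ with $s=0$ or $Y_s\ne\emptyset$. It ends at $\zeta$, the time of the next nonempty signal or $T$, whichever comes first. Condition on $\mathcal H_s$. By the Markov property, the future of $(A^*,Y)$ has the same law as it has given $Y_{1:s}$. It suffices to show that the expected sum of $(\mu_{t,A_t}-\frac12)/\epsilon$ over the episode is nonpositive.

Let $\mathbb P_0$ keep the law of $(A^*,Y)$, but give the observed reward in each period $t>s$ the mean $\frac12-7\epsilon g_t(A_t)$. Rewards are then uninformative, so $\mathbb P_0(A_t^*=a\mid\mathcal H_{t-1})=p_t(a)$.

Let $Z_t$ be the likelihood ratio of $\mathbb P$ to $\mathbb P_0$ for $(\mathcal H_t,A^*_{s+1:t})$. It is a $\mathbb P_0$-martingale with $Z_s=1$ and

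$$
|Z_t/Z_{t-1}-1|\le32\epsilon\,g_t(A_t)\,\mathbb I\{A_t=A_t^*\}.
$$

Let $\sigma$ be the first $t$ with $|Z_t-1|>1/2$, and let $\rho$ be the first $t$ with $\mathbb P_0(\sigma\le t\mid\mathcal H_t)>1/4$. Put

$$
\omega=\rho\wedge\zeta,\qquad S=\mathbb E_0\sum_{s<t\le\omega}g_t(A_t).
$$

Note that $\omega$ is an $\mathcal H$-stopping time.

*Periods up to $\sigma\wedge\omega$.* Here $Z_{t-1}\in[\frac12,\frac32]$. Condition on $\mathcal H_{t-1}$, with $t\le\omega$ and $A_t\ne b_t$. Under $\mathbb P_0$, the event $\{A_t=A_t^*\}$ has probability at most $1/2$. So the event $\{A_t\ne A^*_t,\ \sigma\ge t\}$ has probability at least $1/4$. Changing measure, these periods contribute at most

$$
\Big(\frac32\cdot\frac12-7\cdot\frac12\cdot\frac14\Big)S=-\frac S8 .
$$

*Later periods.* We have $g_t(a)p_t(a)\le\eta$. Orthogonality of martingale increments gives

$$
\mathbb P_0(\sigma\le\omega)\le4\,\mathbb E_0(Z_{\sigma\wedge\omega}-1)^2\le4(48\epsilon)^2\eta S\le\eta S/100 .
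$$

The definition of $\rho$ gives $\mathbb P_0(\rho\le\zeta)\le4\,\mathbb P_0(\sigma\le\omega)$. Since $Z_{\sigma\wedge\omega}\le2$, it follows that $\mathbb P(\sigma\wedge\rho\le\zeta)\le\eta S/10$.

In period $t$, a nonempty signal ends the episode with conditional probability $\eta g_t(A_t^*)$. So after any stopping time, the expected remaining sum of $g_t(A^*_t)$ in the episode is at most $1/\eta$. The later periods contribute at most $S/10$.

The total is nonpositive, and hence $\bar\Delta_T(\pi)\ge\epsilon\phi$. ∎

### A.5. Proof of Theorem 2

Set

$$
\lambda=\lceil3\log(kT)\rceil,\qquad M=2^{10}\lambda^4,\qquad m_j=2^{j+7}\lambda^3,\qquad B=T\Psi+\sqrt{kT\lambda}.
$$

By Lemma 1, $\psi_T(\eta)\le B$ for all $\eta$.

For a power of four $\ell\le T$, the *$\ell$-slots* are the intervals $((i-1)\ell,i\ell]\subseteq[T]$. Let $a_J$ be the optimal arm in the first period of slot $J$. In Steps 1–3 we fix $\ell\ge M$, and "slot" means $\ell$-slot. Let $L$ be the least integer with $4^L\ell\ge kT$. Then $1\le L\le\lambda$, and there are at most $4^L$ slot–arm pairs.

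#### Step 1. Search regions

**Lemma 4.** Let $1\le j<L$. For each slot $J$ and arm $a$ there is a deterministic set $V_j(J,a)$ of at most $8\cdot4^j$ pairs (later slot, arm). There is also a set $\mathcal K_j$ of *cuts* between consecutive periods, determined by $A^*$, with

$$
\mathbb E|\mathcal K_j|\le\frac{8B}{2^j\sqrt\ell}.
$$

They have the following property. Suppose $J$ begins a run of at most $4^j$ consecutive slots with no cut in its interior. Then $(J',a_{J'})\in V_j(J,a_J)$ for all but at most $m_j/M$ of the steady slots $J'\ne J$ in the run.

*Proof.* Apply Lemma 2 with $\eta=2^{-j}\ell^{-1/2}$. Put $t_0=T$. Let $t_{i+1}$ be the largest $s<t_i$ with $\delta(s,t_i)\ge1/4$, stopping when there is none. Place a cut just after each of $t_1,t_2,\dots$.

The intervals $(t_{i+1},t_i]$ satisfy the hypothesis of Lemma 2, so $\mathbb E|\mathcal K_j|\le8\eta B$. Since $\delta(s,t)$ is nondecreasing in $t$, we have $\delta(s,t)<1/4$ whenever $[s,t]$ contains no cut.

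Let $s$ be the first period of $J$. For a list sequence $u$, let $V(u)$ consist of the pairs $(J',b)$ such that:

- $J'$ is among the $4^j$ slots following $J$;
- $b\in u_r$ for at least half of the periods $r\in J'$;
- $\sum_{s<r\le\max J'}(|u_r|-1)\le4^j\ell$.

Counting listed arms gives $\frac\ell2|V(u)|\le2\cdot4^j\ell$. Let $V_j(J,a)$ consist of the pairs that lie in $V(u)$ with probability at least $1/2$ under $u\sim Q_{s,a}$. It has at most $8\cdot4^j$ elements.

Let $t$ be the last period of the run, and draw $u\sim Q_{s,a_J}$. With probability at least $3/4$ we have $f_{s,t}(u)<1$. On this event the third condition holds throughout the run, and there are at most $2^j\sqrt\ell$ misses. Each steady $J'$ with $(J',a_{J'})\notin V(u)$ then accounts for at least $\ell/2-\sqrt\ell\ge\ell/4$ misses. So there are at most $4\cdot2^j/\sqrt\ell$ such slots.

A pair outside $V_j(J,a_J)$ is outside $V(u)$, jointly with this event, with probability at least $1/4$. The number of exceptions is therefore at most $16\cdot2^j/\sqrt\ell$. This is at most $m_j/M$, because $\sqrt\ell\ge32\lambda^2\ge128\lambda$. ∎

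#### Step 2. The search procedure

Give each slot $M$ *positions*, ordered first by slot and then within the slot. The positions of one slot will be served concurrently. A *test* is a pair $(x,b)$ of a position and an arm. For now, each test has a fixed outcome, success or failure.

The procedure maintains a set $\mathcal C$ of *claimed* positions, initially empty. Each recursive call finishes before the next begins.

> **Search$_0(x,b)$.** If $x$ is unclaimed, run the test $(x,b)$ and claim $x$. If it succeeds, also claim all later positions in the same slot.
>
> **Search$_j(x,b)$, for $1\le j<L$.** Run Search$_{j-1}(x,b)$. If it claims fewer than $m_j$ new positions, return. Otherwise let $J$ be the slot of the $m_j$-th earliest of them. Visit, in increasing order of $x'$, the pairs $(x',b')$ such that $x'$ lies in a slot after $J$ and $(\mathrm{slot}(x'),b')\in V_j(\mathrm{slot}(x),b)$. For each, with probability $\lambda/m_j$, *launch* Search$_{j-1}(x',b')$.
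>
> **Root.** Visit all pairs $(x',b')$ in increasing order of $x'$. For each, with probability $\lambda/m_L$, launch Search$_{L-1}(x',b')$.

All launch coins are independent. Each launch corresponds to exactly one call of Search$_0$, at its starting pair.

*Online execution.* Index the coins by addresses in the recursion tree, so that calls are ordered lexicographically by address. The claims in a slot depend only on the calls of Search$_0$ in that slot, their order and their outcomes. Launches into a slot depend only on the coins and on which calls claimed positions in earlier slots. By induction, the launches into a slot, and their order, are known when the slot begins.

At each position, only the first launch can lead to a test. We run that test, and ignore its outcome if the procedure would have skipped it.

*Accounting.* Let $N_{\rm la}$ count launches, and let $N_{\rm su}$ count the successful tests made by the procedure. Distinct calls of Search$_j$ claim disjoint sets of new positions. So at most $|\mathcal C|/m_j$ of them toss their own launch coins. Each of these tosses at most $8\cdot4^jM$ coins, for an expected number of launches at most $8\cdot4^jM\lambda/m_j=m_j/(2\lambda)$. The root makes at most $m_L$ launches in expectation. Hence

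$$
\mathbb EN_{\rm la}\le m_L+\tfrac12\mathbb E|\mathcal C|.
$$

Also $|\mathcal C|\le N_{\rm la}+MN_{\rm su}$. Together these give

$$
\mathbb E[8MN_{\rm su}-4N_{\rm la}]\ge2\,\mathbb E|\mathcal C|-12m_L. \tag{5}
$$

#### Step 3. Coverage

**Lemma 5.** Let $\mathcal Z$ be a fixed set of slots such that $(x,a_J)$ succeeds at every position $x$ of every $J\in\mathcal Z$. Let $\mathcal P_0,\dots,\mathcal P_{L-1}$ be successively coarser partitions of $\mathcal Z$ into blocks of consecutive elements, with $\mathcal P_0$ consisting of singletons.

Suppose that, for $1\le j<L$ and $J\in\mathcal Z$, at most $m_j/M$ later slots $J'$ in the $\mathcal P_j$-block of $J$ have $(J',a_{J'})\notin V_j(J,a_J)$. Then, with probability at least $1-L|\mathcal Z|e^{-\lambda}$, the number of positions of $\mathcal Z$ left unclaimed is at most

$$
\sum_{j=1}^L2m_j|\mathcal P_{j-1}|.
$$

*Proof.* We consider only positions in $\mathcal Z$, and write $a_x=a_{\mathrm{slot}(x)}$. For $1\le j\le L$, place a level-$j$ *toll* of $2m_j$ at the last position of each block of $\mathcal P_{j-1}$.

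Let $F_j[x,y]$ be the number of unclaimed positions in $[x,y]$, minus the tolls of levels $1,\dots,j$ in $[x,y]$. It can only decrease as the procedure runs. Let $e_j(x)$ be the last position of the $\mathcal P_j$-block of $x$. Call $x$ *$j$-good* if it is unclaimed and $F_j[x,y]\ge0$ for all $y\in[x,e_j(x)]$.

*Claim.* If Search$_j(x,a_x)$ is called while $x$ is $j$-good, then $F_j[x,e_j(x)]\le0$ on return. The conditional probability of an exception is at most $e^{-\lambda}$ times the number of lower-level blocks inside the block of $x$.

For $j=0$, the test succeeds and claims the rest of the slot.

Let $j\ge1$ and $y=e_{j-1}(x)$. Initially $x$ is $(j-1)$-good and $F_{j-1}[x,y]\ge2m_j$. By induction, the first subcall brings $F_{j-1}[x,y]$ to at most zero. It therefore claims at least $2m_j$ positions no later than $y$. So the call visits every pair of its search region that lies in a later $\mathcal P_{j-1}$-block.

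It remains to show that, on return,

$$
F_{j-1}[Q]\le2m_j \tag{6}
$$

for each later $\mathcal P_{j-1}$-block $Q$ inside the $\mathcal P_j$-block of $x$. Subtracting the level-$j$ tolls and summing then proves the claim.

Call $x'\in Q$ *promising* if the pair $(x',a_{x'})$ is visited and $x'$ is $(j-1)$-good at that moment. This is determined before its coin is tossed. The probability that there are $m_j$ promising positions, with no launch at any of the first $m_j$ corresponding pairs, is at most $(1-\lambda/m_j)^{m_j}\le e^{-\lambda}$. Exclude this event.

Let $x^*$ be the first promising position whose pair is launched, and evaluate $F_{j-1}$ just before that launch. If there is no such position, evaluate it on return and let $x^*$ be a fictitious position just after $Q$.

Consider the walk $W(y)=F_{j-1}[\min Q,y]$, started from zero. Let $H$ be its value just before $x^*$. The walk is integer-valued. It rises by at most one per step, and only at unclaimed positions. From $x^*$ on it stays at least $H$, since $x^*$ is good.

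For $0\le i<H$, let $y_i<x^*$ be the position of the last step from $i$ to $i+1$. From $y_i$ on, the walk stays above $i$. So $y_i$ is $(j-1)$-good now, and was so at all earlier moments. It is therefore either promising or outside the search region. Before $x^*$ there are at most $m_j$ positions of each kind. Hence $H\le2m_j$.

By induction, the launch at $x^*$, if there is one, makes $F_{j-1}[x^*,\max Q]\le0$. This proves (6). Each $\mathcal P_{j-1}$-block required one use of the induction hypothesis and at most one excluded event, which gives the stated probability.

Finally, the proof of (6) applies to the root, with $j=L$, for every block of $\mathcal P_{L-1}$. So the number of unclaimed positions is at most the total toll. ∎

#### Step 4. One layer

A *layer* receives predictable distributions $q_t$ on the arms and outputs predictable distributions $q'_t$. It controls each period independently with probability $w$. Its input does not depend on its own launch coins or on its choice of slot length. Write

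$$
\Delta_t=\mu_{t,A_t^*}-\langle q_t,\mu_t\rangle\in[0,1],\qquad r(q)=\mathbb E\sum_{t\le T}\Delta_t .
$$

**Lemma 6.** With $\alpha=1/(18M\lambda^2)$, the layer constructed below satisfies

$$
r(q')\le(1-\alpha)\,r(q)+C\lambda^{7/2}B/\sqrt w .
$$

*Construction.* Let $\kappa=\sqrt{10M\lambda/w}$. Draw $\ell$ uniformly from $\{4,4^2,\dots,4^\lambda\}$. If $\ell\notin[\kappa^2,T]$, output and play $q$. Otherwise put $\beta=\kappa\sqrt\ell\le\ell$, and run the search of Step 2 on $\ell$-slots.

When in control, the layer picks a uniform position $x$ of the current slot and tosses a fair coin. On heads it plays the arm being tested at $x$, or draws from $q_t$ if no test is running there. On tails it draws from $q_t$.

The *score* of the test at $x$ starts at zero. It rises by $2M/w$ times the observed reward on heads, and falls by $2M/w$ times the observed reward on tails. A test stops and fails as soon as its score is below $-2\beta$. It succeeds if it never stops and ends the slot with score at least $(8M+1)\beta$.

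The output $q_t'$ is an average over the $M$ positions. A position contributes the point mass on its arm if a test is running there, and contributes $q_t$ otherwise. Thus the layer plays from $(q_t+q'_t)/2$ when in control.

*Proof.* Use potential rewards to define the score of every test $(x,b)$ over its whole slot, whether or not it is run. **These scores do not depend on the layer's launch coins.** Here we use the fact that actions do not influence the environment.

Given the latent process, a score increment has conditional mean $\mu_{t,b}-\langle q_t,\mu_t\rangle$, which we call the *advantage*. Its conditional variance is at most $4M/w$, and it differs from its mean by at most $3M/w$.

Freedman's inequality states that a martingale started at zero, with increments bounded by $K$ and total conditional variance at most $v$, exceeds $\beta$ in absolute value at some time with probability at most $2\exp(-\beta^2/(2v+2K\beta/3))$. Here this is at most $2e^{-\lambda}$. There are at most $kT$ tests. So with probability at least $1-1/T$, all scores stay within $\beta$ of their cumulative advantages. Call this event *accuracy*.

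Under accuracy, any test accumulates advantage at least $-3\beta-1\ge-4\beta$ while running. A successful test accumulates at least $8M\beta$. Condition on everything except the launch coins, and let $\mathbb E'$ denote expectation over them. By (5), $\mathrm{Gain}=\sum_t\langle q_t'-q_t,\mu_t\rangle$ satisfies

$$
\mathbb E'\,\mathrm{Gain}\ge\frac\beta M\big(2\,\mathbb E'|\mathcal C|-12m_L\big)\ge\beta\Big(\frac{2\,\mathbb E'|\mathcal C|}M-2^L\Big). \tag{7}
$$

We next locate the regret of the input. Call a slot of any length *heavy* if every slot $J$ containing it, itself included, satisfies $\sum_{t\in J}\Delta_t\ge9M\kappa\sqrt{|J|}$. Let $N_{\ell'}$ be the number of heavy $\ell'$-slots, and put

$$
D=\max_{\ell'}\sqrt{\ell'}\,N_{\ell'}.
$$

Heavy slots have length at least $\kappa^2$, and $\kappa D\le T$.

The maximal non-heavy slots partition $[T]$, and each violates the defining inequality. Each is either $[T]$ or one of the four children of a heavy slot. Consequently,

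$$
\sum_t\Delta_t\le9M\kappa\big(\sqrt T+2\lambda D\big). \tag{8}
$$

Suppose the drawn $\ell$ attains $D>0$. Let $\mathcal Z$ be the set of heavy steady $\ell$-slots. For $J\in\mathcal Z$, the cumulative advantage of $a_J$ is always at least $-\sqrt\ell\ge-\beta$. It ends at or above $9M\beta-\beta$. Under accuracy, every test of $a_J$ in $J$ therefore succeeds.

For $1\le j<L$, form $\mathcal P_j$ by separating consecutive elements of $\mathcal Z$ in either of two cases:

- $4^j\ell\le T$ and they lie in different $4^j\ell$-slots;
- the smallest interval containing both has a cut of $\mathcal K_j\cup\dots\cup\mathcal K_{L-1}$ in its interior.

These partitions are nested. By Lemma 4, they satisfy the hypothesis of Lemma 5.

Each cut causes at most two separations. Slots containing a heavy slot are heavy, and $N_{4^j\ell}\le2^{-j}N_\ell$ because $\ell$ attains $D$. Thus

$$
|\mathcal P_j|\le2^{-j}N_\ell+1+2\sum_{i\ge j}|\mathcal K_i| .
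$$

This also holds for $j=0$. It follows that

$$
\frac1M\sum_{j=1}^L2m_j|\mathcal P_{j-1}|=\frac1{2\lambda}\sum_{j=0}^{L-1}2^j|\mathcal P_j|\le\frac{N_\ell}2+\frac{2^L}{2\lambda}+\frac2\lambda\sum_i2^i|\mathcal K_i| .
$$

Define

$$
\Xi_\ell=\#\{\text{unsteady }\ell\text{-slots}\}+2^L+\frac2\lambda\sum_i2^i|\mathcal K_i| .
$$

Lemma 5 gives $\mathbb E'|\mathcal C|/M\ge N_\ell/2-\Xi_\ell$, since its failure event costs at most $LN_\ell^2e^{-\lambda}\le1$. By (7), under accuracy and for any drawn $\ell\in[\kappa^2,T]$,

$$
\mathbb E'\,\mathrm{Gain}\ge\kappa D\,\mathbb I\{\ell\text{ attains }D\}-3\beta\,\Xi_\ell .
$$

Lemmas 3 and 4, with $2^L\le2\sqrt{kT/\ell}$, give $\mathbb E\,\Xi_\ell\le C\lambda B/\sqrt\ell$. The draw of $\ell$ is independent of the input and the latent process. Failure of accuracy costs at most $2$ in expectation. Hence

$$
\mathbb E\,\mathrm{Gain}\ge\frac{\kappa\,\mathbb ED}\lambda-C\kappa\lambda B\ge\alpha\,r(q)-C\kappa\lambda B,
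$$

where the second inequality uses (8). Finally, $r(q')=r(q)-\mathbb E\,\mathrm{Gain}$ and $\kappa\lambda\le C\lambda^{7/2}/\sqrt w$. ∎

#### Step 5. Combining the layers

Let $n=\lceil\lambda/\alpha\rceil$ and $w_i=w_0(1-\alpha)^{-i}$, with $w_0$ chosen so that $\sum_{i=1}^nw_i=1$. Then $w_0\le1/T$ and $w_n\le2\alpha$.

Let $q^0$ be uniform. Layer $i$ has input $q^{i-1}$ and output $q^i$. Each period is assigned independently to one layer, layer $i$ being chosen with probability $w_i$. A layer uses only its own observations and its input, so that input does not depend on the layer's launch coins or slot length. Lemma 6 applies.

Put $y_i=w_i\,r(q^i)$. Then $y_0\le1$ and

$$
y_i\le y_{i-1}+C\lambda^{7/2}B\sqrt{w_i}.
$$

The weights satisfy $\sum_{i'\le i}\sqrt{w_{i'}}\le2\sqrt{w_i}/\alpha$. Using this twice, the total regret is

$$
\sum_{i=1}^nw_i\,\frac{r(q^{i-1})+r(q^i)}2\le2\sum_{i=0}^ny_i\le2(n+1)+C\lambda^{7/2}\alpha^{-3/2}B\le C\lambda^{25/2}B .
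$$

Divide by $T$ and substitute the definition of $B$. ∎

### A.6. Proof of Proposition 3

Take $N=\lfloor k/100\rfloor$ independent stationary copies $X^1,\dots,X^N$ of the chain. Let $S_t$ be the set of arms they occupy, and let $A_t^*=X_t^1$. Rewards are Bernoulli with means $\frac12+\epsilon\,\mathbb I\{a\in S_t\}$, where $\epsilon=c_0\min\{1,\sqrt{k/\tau}\}$.

Fix $t>h=\lceil\tau\rceil$. Let $\mathcal F_{t-1}$ be the history, let $\tilde X$ be an independent posterior sample of $X_t=(X_t^1,\dots,X_t^N)$, and let $\tilde S$ be its occupied set. TS can be implemented by playing $\tilde X^1$. The posterior is exchangeable in the copies, and $(X_t,\tilde X)$ is an exchangeable pair. So the expected regret in period $t$ is

$$
\epsilon\,\mathbb P(\tilde X^1\notin S_t)=\frac\epsilon N\sum_i\mathbb P(X_t^i\notin\tilde S).
$$

Let $\mathcal G=(X_{1:t-h},\mathcal F_{t-h})$. Given $\mathcal G$, the $X_t^i$ are independent with laws $P^h(X^i_{t-h},\cdot)$. Each reward distribution has relative entropy at most $4\epsilon^2$ from a fair coin. Hence

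$$
\sum_iI(X_t^i;\tilde S\mid\mathcal G)\le I(X_t;\tilde S\mid\mathcal G)\le4\epsilon^2h .
$$

Put $v=\sum_iP^h(X^i_{t-h},\cdot)$. By (4) and the uniformity of $\nu$, we have $\mathbb E\|v\|_2^2\le\frac78N+N^2/k$. Since $|\tilde S|\le N$, Pinsker's inequality and Cauchy–Schwarz give

$$
\frac1N\sum_i\mathbb P(X_t^i\in\tilde S)\le\frac1N\,\mathbb E\sum_{a\in\tilde S}v(a)+\sqrt{\frac{2\epsilon^2h}N}\le\sqrt{\frac78+\frac1{100}}+\sqrt{\frac{2\epsilon^2h}N}.
$$

For a small universal $c_0$, this is at most $0.96$. The regret in period $t$ is then at least $0.04\,\epsilon$. ∎

### A.7. Proof of Proposition 4

Let $m\ge4$ be a power of two, and arrange $k=2m$ arms in $m$ pairs. Use independent epochs of length $m^2$, with a uniformly random phase to make the process stationary. We may reveal the phase to the policy.

In each epoch, choose a pair uniformly. Also choose a $4m$-wise independent uniform bit string $x$ of length $m^2$. One such string consists of one bit of each value of a random polynomial of degree below $4m$ over the field with $m^2$ elements. Its entropy is $O(m\log m)$. In the chosen pair, arm $x_t$ pays one and the other arm pays zero. All remaining arms pay fair coins.

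Until the chosen pair has been played more than $4m$ times in the epoch, the observations can be coupled with independent fair coins. Under fair coins, Markov's inequality shows that this threshold is crossed with probability at most $1/4$. So the expected average reward is at most $3/4$, while the best arm always pays one.

To bound $\Psi$, list all arms if $\eta\le m^{-3/2}$. List the chosen pair if $m^{-3/2}<\eta\le m^{-1/2}$, and send $A^*$ otherwise. The respective costs are at most

$$
2m\eta,\qquad \eta+\frac{\log m}{\eta m^2},\qquad \frac{C\log m}{\eta m}.
$$

Each is at most $C\log(m)/\sqrt m$ in its range. ∎
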